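# Nearly Minimax Tracking of a Slowly Drifting Minimum by Simultaneous Perturbations, Without Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—The minimum point of a time-varying function of $d\ge2$ variables is tracked from two noisy values per round. The function has an $M$-Lipschitz gradient and satisfies the restricted secant inequality with constant $\mu$. It need not be convex, and its shape may react to earlier measurements. The drift and the noise are bounded in mean square by $\delta$ and $\sigma$, and the noise is independent of the current test perturbation. For known constants, sufficiently small $\delta$, and $\kappa=M/\mu$ above an absolute constant, the minimax asymptotic root-mean-square error is shown to be**

$$\Big(d^2\sqrt{\kappa\min\{\kappa,d\}}\;\sigma^2\delta/\mu^2\Big)^{1/5}$$

**up to powers of $\ln\kappa$, and up to absolute constants if $d\ge\kappa\ln(e\kappa)$. For large $\kappa$ the upper bound comes from an algorithm that adapts the covariance of its perturbations.**

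***Index Terms*—Minimax rate, restricted secant inequality, SPSA, tracking, unknown but bounded disturbances.**

## I. Introduction

Stochastic approximation goes back to Robbins and Monro [1] and, for minimization from function values, to Kiefer and Wolfowitz [2]. Spall's simultaneous perturbation method (SPSA) [3] needs two measurements per iteration in any dimension.

Granichin and Amelina [4] proved that SPSA with a constant step-size follows a moving minimum under almost arbitrary noise. They assume a Lipschitz gradient and a one-point monotonicity condition, now called the restricted secant inequality, but not convexity. For a drift $\delta\to0$, their bound is at best of order $\delta^{1/7}$ (see Section IV). Networked versions and other constant-gain bounds were studied in [5], [6].

Sharper results rely on convexity. With stochastic gradients of a strongly convex function, the tracking error is of order $\delta^{1/3}$ [7]. With function values, optimal regret is known under a budget on the variation of the values [8], [9]. For drift of the minimum point, the bound of Liu *et al.* [9] for smooth strongly convex losses on a bounded set gives a time-averaged error of order $\delta^{1/6}$, up to logarithms. The roles of the dimension and the condition number have mostly been studied for a fixed target [10]–[15].

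In this note we determine the joint dependence on drift, noise, dimension and condition number for the nonconvex class of [4], up to powers of $\ln\kappa$. The result concerns slow drift, $d\ge2$, and $\kappa$ above an absolute constant. The exponent of $\delta$ is $1/5$. The error grows as $\kappa^{1/5}$ until $\kappa$ reaches $d$, and as $\kappa^{1/10}$ afterwards. The matching lower bound lets the functions react to earlier measurements. For functions drawn in advance, we prove that the order $d^{2/5}\kappa^{1/10}\delta^{1/5}$ is still necessary when $d$ exceeds a constant multiple of $\ln\kappa$.

Several ingredients come from earlier work.

- Theorem 1 adapts the spherical estimator of [10] and its analysis for smooth strongly convex functions [11].
- The second algorithm is related to Gaussian Newton methods for convex bandits [13], [14] and to natural evolution strategies [16]. Lee and Valiant [17] varied both the center and the width of a Gaussian to handle star-convex functions.
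- Bounding the signal at distant points is a device of Shamir [12]. Hiding a direction in a narrow tube is due to Rajaraman and Han [18].
- A quadratic with a hidden minimum appears in [19]. It underlies a recent regret lower bound of order $d^{3/2}\sqrt T$ for changing convex losses by mt0-svg. See [15], [20] for accounts of that bound and of one by Peng and Wu. The factor $\min\{\kappa,d\}$ below is a relative of those bounds.

The main contributions are the tracking bound of Theorem 2 and the lower bounds of Theorem 3.

Section II states the problem and Section III describes the algorithms. Section IV contains the theorems, Section V illustrates them, and Section VI concludes. All proofs are in the Appendix.

## II. Mean-Risk Tracking and Assumptions

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|X\|=(E|X|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

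In round $n=1,2,\ldots$ the experimenter chooses $x_n^-,x_n^+\in\mathbb R^d$, $d\ge2$, and observes

$$y_n^\pm=f_n^\pm(x_n^\pm)+v_n^\pm ,$$

where $f_n^\pm$ are random differentiable functions. Put $Y_n=y_n^+-y_n^-$, $\bar v_n=v_n^+-v_n^-$ and $\varphi_n=f_n^+-f_n^-$.

Let $\mathcal F_{n-1}\subset\mathcal G_n\subset\mathcal H_n\subset\mathcal F_n$ be σ-algebras, where $\mathcal F_n$ contains everything up to the end of round $n$. The task is to estimate the minimum point $\theta_n$ of the mean risk

$$F_n(x)=E[f_n^+(x)\mid\mathcal G_n].$$

The vector $\theta_0$ is fixed. We assume the following, with known constants.

1) $\|\bar v_n\|\le c_v$.
2) $\|\theta_n-\theta_{n-1}\|\le\delta$.
3) $E[\varphi_n(x)^2\mid\mathcal F_{n-1}]\le a_2|x-\theta_{n-1}|^2+a_3$ for all $x$.
4) $\langle x-\theta_n,\nabla F_n(x)\rangle\ge\mu|x-\theta_n|^2$ for all $x$, with $\mu>0$.
5) $\|\nabla f_n^+(\theta_n)\|\le g$.
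6) The gradients $\nabla f_n^\pm$ are $M$-Lipschitz.
7) $f_n^\pm$ and $\bar v_n$ are $\mathcal H_n$-measurable, and the experimenter's test perturbation $\Delta_n$ is independent of $\mathcal H_n$.

These conditions cover the setting of [4], with its independence requirements read jointly. Our round $n$ consists of its instants $2n-1$ and $2n$, so $\delta=2\delta_\theta$. Its constants $a_0,a_1$ are not needed.

Denote

$$\kappa=\frac M\mu,\qquad \ell=\ln(e\kappa),\qquad \sigma=c_v+\sqrt{a_3},\qquad R(K)=\Big(\frac{K\sigma^2\delta}{\mu^2}\Big)^{1/5},$$

and suppose that $\sigma,\delta>0$. "Sufficiently small $\delta$" refers to a threshold that may depend on $d$ and on all the other constants.

An *environment* is a rule that generates $f_n^\pm,v_n^\pm$, subject to Assumptions 1–7, from its own random variables and the data of earlier rounds. It is *oblivious* if it does not use those data.

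## III. Test Perturbations and Estimation Algorithms

### A. Spherical Perturbations

Fix $\widehat\theta_0$ and $h,\alpha>0$. With $\Delta_n$ uniform on the unit sphere, put

$$x_n^-=\widehat\theta_{n-1},\qquad x_n^+=\widehat\theta_{n-1}+h\Delta_n,\qquad \widehat\theta_n=\widehat\theta_{n-1}-\alpha\frac dh Y_n\Delta_n. \tag{1}$$

This is a member of the family studied in [4].

### B. Perturbations With Adaptive Covariance

Suppose that $\kappa\ge d\ell^3$, and let $\varepsilon=R(d^{5/2}\kappa^{1/2}\ell^{3/2})$. A *stage* receives a point $\bar x$ and a radius $r\ge\varepsilon$, and tries to reduce the error from $r$ to $r/2$. Its parameters are

$$\beta=\frac1{8\ell\sqrt d},\quad \tau=\frac{r\ell}{\sqrt\kappa},\quad \rho=\tau\sqrt{d\ell},\quad p=\Big(\frac\varepsilon r\Big)^{5/2},\quad N=\Big\lceil\frac{p\rho}\delta\Big\rceil,\quad \eta=\frac{256\,d\ell}{\mu r^2N}.$$

Note that $\rho\le r$ and $\tau^2\le r^2/d$.

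*Stage:* Start from $m=\bar x$ and $P=(d/r^2)I$. Repeat the following steps $N$ times.

1) *Measurement.* Let $W=P^{1/2}$ and draw $\Delta\sim\mathcal N(0,I)$. Measure at $x^-=m$ and $x^+=m+\beta W^{-1}\Delta$, and let $Y=y^+-y^-$.
2) *Estimation.* Compute
$$\widehat H=Y(\Delta\Delta^\top-I),\qquad \widehat b=Y\big(\beta^{-1}-\beta(|\Delta|^2-d-1)\big)\Delta .$$
If $\eta|\widehat H|>1/2$, skip Steps 3 and 4. Otherwise put $W'=(I+\eta\widehat H)W$.
3) *Center.* Replace $m$ by the minimizer of $|W'(x-m)+\eta\widehat b|$ over $|x-\bar x|\le2r$.
4) *Covariance.* Replace $P$ by $W'^\top W'$ with its eigenvalues clipped to $[(5r)^{-2},\tau^{-2}]$.

The output $\bar x'$ is the average of the $N$ centers used in Step 1.

*Full algorithm:* In odd rounds, run (1) with $h=\varepsilon$ and $\alpha=\delta/(\mu\varepsilon)$. In even rounds, perform consecutive *sweeps*. A sweep starts from the current estimate of (1) and runs stages with radii

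$$r_j=2^j\varepsilon,\qquad j=J,J-1,\ldots,0,\qquad J=\lceil\log_2(2\sqrt\kappa)\rceil .$$

Each stage passes its output to the next. The reported estimate is the output of the last completed sweep, or $0$ before the first one ends.

## IV. Upper and Lower Bounds of Residuals

*Definition:* The *residual* of an algorithm in an environment is $L=\limsup_n\|\widehat\theta_n-\theta_n\|$. The *minimax residual* $L^*$ is the infimum over algorithms of the supremum of $L$ over environments. An algorithm may choose each point and each estimate from all earlier observations and its own randomization.

Thus $L$ is the quantity bounded in [4, Theorem 1]. Denote

$$B_1=\sqrt{a_2}+\frac{Mh}{\sqrt d},\qquad B_0=\sigma+\sqrt{a_2}\,\delta+\frac{gh}{\sqrt d}+\frac{Mh^2}2+B_1\sqrt\kappa\,h .$$

*Theorem 1:* **If** Assumptions 1–7 hold and $\alpha\le\mu h^2/(2d^2B_1^2)$, **then** algorithm (1) satisfies

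$$\limsup_n\big\|(|\widehat\theta_n-\theta_n|-\sqrt\kappa\,h)_+\big\|\le\frac{2\delta}{\alpha\mu}+\frac{dB_0}h\sqrt{\frac{2\alpha}\mu}. \tag{2}$$

In particular, let $\varepsilon_1=R(d^2\kappa)$, $h=\varepsilon_1/\sqrt\kappa$ and $\alpha=\delta/(\mu\varepsilon_1)$. Then $L\le5\varepsilon_1$ for sufficiently small $\delta$.

*Theorem 2:* **If** Assumptions 1–7 hold, $\kappa\ge d\ell^3$, and $\delta$ is so small that $\varepsilon=R(d^{5/2}\kappa^{1/2}\ell^{3/2})$ satisfies

$$(g+\sqrt{a_2})\sqrt\kappa\,\varepsilon+\kappa M\varepsilon^2\le\sigma, \tag{3}$$

**then** the algorithm of Section III-B has $L\le C\varepsilon$.

*Theorem 3:* There is an absolute constant $C_0$ with the following property. **If** $\kappa\ge C_0$ and $\delta$ is sufficiently small, **then** in each case below there is an environment in which every algorithm has $L\ge cR(K)$:

- (a) $d\ge C_0\ell$ and $K=d^2\sqrt{\kappa\min\{\kappa,d/\ell\}}$;
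- (b) $d\ge C_0\ell$ and $K=d^2\sqrt\kappa$, with an oblivious environment;
- (c) $d\ge2$ and $K=\sqrt\kappa/\ell$.

*Corollary:* **If** $d\ge2$, $\kappa\ge C_0$ and $\delta$ is sufficiently small, **then**

$$c\,\ell^{-7/10}\le\frac{L^*}{R\big(d^2\sqrt{\kappa\min\{\kappa,d\}}\big)}\le C\ell^{3/10}. \tag{4}$$

For $d\ge\kappa\ell$, both powers of $\ell$ can be omitted.

The upper bound in (4) follows from Theorem 1 if $\kappa<d\ell^3$, and from Theorem 2 otherwise. The lower bound follows from Theorem 3(a) if $d\ge C_0\ell$, and from Theorem 3(c) otherwise. For $d\ge\kappa\ell$, Theorems 1 and 3(a) both give $R(d^2\kappa)$.

*Remarks:* The square of the bound in [4] contains terms of orders $\delta^2/\alpha^2$, $h$ and $\alpha\sigma^2/h^2$, where $h$ is the perturbation size. Balancing them gives $\delta^{1/7}$. In the printed statement, the term with $c_v^2$ lacks the factor $h^{-2}$ that is present in inequality (12) of that proof, and we have restored it. Without it the bound would be $O(\delta^{1/3})$ for $a_2=a_3=0$, which Theorem 3(b) excludes.

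Theorem 2 improves on Theorem 1 by a factor of order $(\kappa/(d\ell^3))^{1/10}$. Neither theorem loses a logarithm of $1/\delta$, although the noise and the drift have only unconditional second moments.

The lower bounds use independent Gaussian noise, and (a), (b) use Gaussian drift. The mean-square assumptions, here and in [4], allow both.

## V. Applications

### A. Rotating Valleys

In the plane, let $(r,\phi)$ be polar coordinates centered at $\theta_n$, and let

$$f_n^\pm=r^2\big(1+K\sin^2 2(\phi-\phi_n)\big),$$

where the angles $\phi_n$ are arbitrary. This function is nonconvex for $K>1$. Euler's identity gives Assumption 4 with $\mu=2$, and $M$ is of order $K$. For large $K$ and sufficiently small $\delta$, Theorem 1 gives $L\le CK^{1/5}(\sigma^2\delta)^{1/5}$. Theorem 2 gives $L\le CK^{1/10}(\ln K)^{3/10}(\sigma^2\delta)^{1/5}$, however fast the valleys turn between rounds.

### B. Choice of the Measurement Rate

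Suppose that the minimum moves with speed at most $V$, so that $\delta$ is $V$ divided by the number of rounds per unit time. Under the conditions of the Corollary, a sufficiently small worst-case residual $L$ requires

$$d^2\sqrt{\kappa\min\{\kappa,d\}}\;\frac{\sigma^2V}{\mu^2L^5}$$

rounds per unit time, and this rate suffices, both up to constants and powers of $\ell$.

## VI. Conclusion

For slow drift, the Corollary determines the minimax residual under the restricted secant inequality to within a factor $C\ln\kappa$. Spherical SPSA is optimal up to a constant when $d\ge\kappa\ell$ and $\kappa\ge C_0$. Adapting the covariance gives the nearly optimal bound for large $\kappa$.

The logarithmic gap remains open. For oblivious environments with $d\ge C_0\ell$, our bounds differ by a further factor $\min\{\kappa,d\}^{1/10}$. We claim no lower bound for the subclass of strongly convex functions.

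## Appendix

Assumptions 4 and 6 imply that $\nabla F_n$ is $M$-Lipschitz and vanishes at $\theta_n$.

### A. Spherical Perturbations

*Proof of Theorem 1:* Put $m=\widehat\theta_{n-1}$, $e=m-\theta_n$, $V(e)=(|e|-\sqrt\kappa h)_+^2$ and $u_n^2=EV(e)$. As a squared distance to a ball, $V$ has a 2-Lipschitz gradient.

Let $U$ be uniform in the unit ball. By Assumption 7 and the divergence theorem, the mean of $(d/h)Y_n\Delta_n$ given $\mathcal G_n$ is $G=E_U\nabla F_n(m+hU)$. We have

$$\langle e,G\rangle=E_U\langle e+hU,\nabla F_n(m+hU)\rangle-hE_U\langle U,\nabla F_n(m+hU)-\nabla F_n(m)\rangle\ge\mu(|e|^2-\kappa h^2).$$

Hence $\langle\nabla V(e),G\rangle\ge2\mu V(e)$.

Next, $Y_n$ differs from $\bar v_n+\varphi_n(m)+h\langle\nabla f_n^+(m),\Delta_n\rangle$ by at most $Mh^2/2$. Since $\|e\|\le u_n+\sqrt\kappa h$, the assumptions give $\|Y_n\|\le B_0+B_1u_n$. Let $B$ denote the last term of (2). Then

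$$EV(\widehat\theta_n-\theta_n)\le(1-2\alpha\mu)u_n^2+\frac{2\alpha^2d^2}{h^2}(B_0^2+B_1^2u_n^2)\le(1-\alpha\mu)u_n^2+\alpha\mu B^2 .$$

Therefore $u_{n+1}\le\sqrt{(1-\alpha\mu)u_n^2+\alpha\mu B^2}+\delta$. The step-size condition implies $\alpha\mu\le1/2$, so the right side is an increasing contraction of $u_n$. Its fixed point $u$ satisfies $\alpha\mu u^2\le2\delta u+\alpha\mu B^2$, whence $u\le B+2\delta/(\alpha\mu)$. This proves (2).

For the stated tuning, $\alpha$ is of order $\delta^{4/5}$ and $h^2$ of order $\delta^{2/5}$. So the step-size condition holds for small $\delta$, and $B_0\to\sigma$. Finally, (2) gives $L\le(3+\sqrt2B_0/\sigma)\varepsilon_1$. ∎

### B. Adaptive Covariance

The next lemma takes the place of convexity. It averages Assumption 4 with a weight that is rarely negative.

*Lemma 1:* Let $F$ have an $M$-Lipschitz gradient and satisfy Assumption 4 at $\theta$. Let $W\succ0$, $u=W(\theta-m)$, $Z\sim\mathcal N(0,I)$ and $X=m+\beta W^{-1}Z$. Define

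$$H=E[F(X)(ZZ^\top-I)],\qquad b=E\big[F(X)\big(\beta^{-1}-\beta(|Z|^2-d-1)\big)Z\big].$$

**If** $\beta^2\le1/8$ and $\beta^2|u|^2\le1/(4\ell)$, **then**

$$\operatorname{tr}H-\langle u,Hu+b\rangle\ge\frac\mu2|m-\theta|^2,\qquad \operatorname{tr}(WHW)\le\beta^2Md .$$

*Proof:* Gaussian integration by parts gives $WHW=\beta^2E\nabla^2F(X)$, which proves the second inequality.

Put $\psi(z)=F(m+\beta W^{-1}z)$, $w(z)=1+\beta\langle u,z\rangle$ and $A(z)=w(z)(z-u/\beta)$. Then $\langle A(Z),\nabla\psi(Z)\rangle=w(Z)\langle X-\theta,\nabla F(X)\rangle$, and

$$\langle A,z\rangle-\operatorname{div}A=|z|^2-d-\langle u,z\rangle^2+|u|^2-\langle u,z\rangle\big(\beta^{-1}-\beta(|z|^2-d-1)\big).$$

Integration by parts therefore yields

$$\operatorname{tr}H-\langle u,Hu+b\rangle=E\big[w(Z)\langle X-\theta,\nabla F(X)\rangle\big].$$

The last scalar product lies between $\mu S$ and $MS$, where $S=|X-\theta|^2$. So the expectation is at least $\mu E[wS]-ME[w_-S]$, with $w_-=\max\{-w,0\}$. Direct computation gives

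$$E[wS]=ES-2\beta^2|m-\theta|^2\ge\tfrac34ES .$$

With $s=\beta|u|$, we have $Ew_-^2\le\frac12s^2e^{-1/(2s^2)}\le1/(8e^2\kappa^2)$. Since $X$ is Gaussian, $ES^2\le3(ES)^2$. By the Cauchy–Schwarz inequality, $ME[w_-S]\le\frac\mu4ES$. It remains to note that $ES\ge|m-\theta|^2$. ∎

Now assume the hypotheses of Theorem 2, and put $K=d^{5/2}\kappa^{1/2}\ell^{3/2}\ge d^3$. By (3),

$$\delta/\varepsilon=(\mu\varepsilon^2/\sigma)^2/K\le1/(K\kappa^4).$$

All stages have $\varepsilon\le r\le4\sqrt\kappa\,\varepsilon$. Hence $p\rho/\delta\ge K\kappa^4(4\sqrt\kappa)^{-3/2}\kappa^{-1/2}\ge1$, and $N\delta\le2p\rho$.

Within a stage, let $\theta_{(i)}$ be the minimum point in its $i$th round. Let $\theta_{(0)}$ be the one in the preceding even round.

*Lemma 2:* Every stage satisfies

$$\Pr\big\{|\bar x-\theta_{(0)}|\le r,\ |\bar x'-\theta_{(N)}|>r/2\big\}\le Cp .$$

*Proof:* We use the Lyapunov function

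$$\Phi(m,P;\theta)=\tfrac12\big[(\theta-m)^\top P(\theta-m)+\tau^2\operatorname{tr}P-\ln\det(\tau^2P)-d\big].$$

It satisfies $\Phi\ge|u|^2/2$, where $u=W(\theta-m)$. Let $(m_i,P_i)$ be the state before round $i$. Put

$$\Phi_i=\Phi(m_i,P_i;\theta_{(i)}),\qquad\Phi_i^+=\Phi(m_{i+1},P_{i+1};\theta_{(i)}),\qquad D=8d\ell .$$

On the event $E_0=\{|\bar x-\theta_{(0)}|\le r\}$ we have $\Phi_0^+\le d\ell/2$, because $\tau^2d/r^2\in[1/\kappa,1]$.

*One update.* Let $|\theta-\bar x|\le2r$. Before projection and clipping, the update replaces $P$ by $W'^\top W'$ and $u$ by $u+\eta(\widehat Hu+\widehat b)$.

The projection in Step 3 does not increase $\Phi$, since $\theta$ lies in the ball. Clipping does not increase it either. Indeed, an eigenvalue $\lambda$ contributes $\frac12[\lambda(t^2+\tau^2)-\ln\lambda]$, where $|t|\le4r$ is a coordinate of $\theta-m$. This convex function of $\lambda$ has its minimum in $[(5r)^{-2},\tau^{-2}]$.

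Using $\tau^2P\preceq I$ and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, we obtain

$$\Phi_i^+-\Phi_i\le-\eta\Gamma_i+\eta^2Q_i, \tag{5}$$

where

$$\Gamma=\operatorname{tr}\widehat H-\langle u,\widehat Hu+\widehat b\rangle-\tau^2\operatorname{tr}(W\widehat HW),\qquad Q=|\widehat Hu+\widehat b|^2+2|\widehat H|^2+2|\Gamma||\widehat H| .$$

Inequality (5) also holds for a skipped update, since then $2\eta|\widehat H|>1$.

*Moments.* Let $s_i=|\theta_{(i)}-\theta_{(i-1)}|$. Let $I_i$ be the indicator of the event that $E_0$ holds, $\sum_{j\le i}s_j\le\rho/4$, and $\Phi_j\le D$ for all $j\le i$. It is measurable with respect to the σ-algebra $\mathcal G_{(i)}$ of that round.

On this event, $|\theta_{(i)}-\bar x|\le2r$ and $\beta^2|u|^2\le1/(4\ell)$. The multipliers of $Y$ in $\widehat H$ and $\widehat b$ have mean zero. Assumption 7 and Lemma 1 therefore give

$$E[\Gamma_i\mid\mathcal G_{(i)}]\ge\frac\mu2|m_i-\theta_{(i)}|^2-\frac{\mu r^2}{64}\qquad\text{if }I_i=1. \tag{6}$$

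Since $|x^+-m_i|\le r|\Delta|/\sqrt d$, on the same event $|Y|\le T_i(1+|\Delta|^2/d)$, where

$$T_i=|\bar v|+|\varphi(m_i)|+r|\nabla f^+(\theta_{(i)})|+5Mr^2 .$$

The equality $I_i=1$ implies $|m_i-\theta_{(i-1)}|\le4r$, an event determined before the round. Thus $\|I_i\varphi(m_i)\|\le\sqrt{a_3}+\sqrt{a_2}(4r+\delta)$, and (3) gives $\|I_iT_i\|\le C\sigma$.

The vector $\Delta$ is independent of $(I_i,T_i,u,W)$. For $|u|^2\le2D$, the multipliers of $Y$ in $\widehat H$, in $\widehat Hu+\widehat b$ and in $\Gamma$ have $L^4$ norms, over $\Delta$, at most $Cd$, $Cd\ell$ and $Cd\ell^{3/2}$. These bounds use only that $|\Delta|/\sqrt d$ and $\langle u,\Delta\rangle/|u|$ have bounded moments of each fixed order. Hence

$$EI_iQ_i\le C\sigma^2d^2\ell^2,\qquad EI_i\Gamma_i^2\le C\sigma^2d^2\ell^3 .$$

By the choice of the parameters,

$$\eta^2N\sigma^2d^2\ell^2\le\frac{Cd^4\ell^4\sigma^2\delta}{\mu^2r^4p\rho}=\frac{Cd\ell}p\Big(\frac\varepsilon r\Big)^5=Cd\ell p .$$

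Also $E\sum_is_i\le2N\delta\le4p\rho$. By the inequalities of Markov and Doob, outside an event of probability $Cp$,

$$\sum_is_i\le\frac\rho4,\qquad\eta^2\sum_iI_iQ_i\le d\ell,\qquad\max_k\Big|\eta\sum_{i\le k}I_i\big(\Gamma_i-E[\Gamma_i\mid\mathcal G_{(i)}]\big)\Big|\le d\ell . \tag{7}$$

*Induction.* Assume $E_0$ and (7). If $\Phi_{i-1}^+\le D$, then

$$\Phi_i-\Phi_{i-1}^+\le\sqrt{2D}\,s_i/\tau+s_i^2/(2\tau^2).$$

These drift terms sum to at most $\frac32d\ell$ over the stage. In particular, $I_1=1$.

Suppose that $I_1=\dots=I_k=1$ and $\Phi_i^+\le D$ for $i<k$. Summing (5) and using (6) and (7), we get

$$\Phi_k^++\frac{\eta\mu}2\sum_{i\le k}|m_i-\theta_{(i)}|^2\le\Big(\frac12+\frac32+1+1\Big)d\ell+\frac{\eta N\mu r^2}{64}=D .$$

For $k<N$, the allowance $\frac32d\ell$ also covers the next drift term. So $\Phi_{k+1}\le D$ and $I_{k+1}=1$.

At $k=N$ we obtain $N^{-1}\sum_i|m_i-\theta_{(i)}|^2\le r^2/16$. Hence $|\bar x'-\theta_{(N)}|\le r/4+\rho/4\le r/2$. ∎

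*Proof of Theorem 2:* The proof of Theorem 1 applies to the odd rounds with $2\delta$ in place of $\delta$. By (3), $B_1\varepsilon\le\sigma/\sqrt\kappa$ and $B_0\le C\sigma$. Since $\alpha=\mu\varepsilon^4/(K\sigma^2)$, the step-size condition holds, and the right side of (2) is at most $C\varepsilon$.

Let $e$ be the error $|\bar x-\theta_{(0)}|$ of the first stage of a sweep. For all late sweeps, $\|(e-\sqrt\kappa\varepsilon)_+\|\le C\varepsilon$. Let $S$ be the length of the path of $\theta_n$ during this sweep and the next. Then

$$\|S\|\le4\delta\sum_jN_j\le8\varepsilon\sum_j2^{-3j/2}\le C\varepsilon .$$

Stages $j,j-1,\ldots,0$ together move the point by at most $4r_j$. While the output of the sweep is being reported, there are three cases.

- If $e>r_J\ge2\sqrt\kappa\varepsilon$, the error is at most $5e+S\le10(e-\sqrt\kappa\varepsilon)_++S$.
- If $e\le r_J$ and stage $j$ is the first to end with an error above $r_j/2$, the error is at most $5r_j+S$. By Lemma 2, this has probability at most $C2^{-5j/2}$.
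- Otherwise the error is at most $\varepsilon/2+S$.

The mean-square error is therefore at most $C\varepsilon^2\big(1+\sum_j2^{-j/2}\big)\le C\varepsilon^2$. ∎

### C. Lower Bounds

Call $f$ a *$k$-profile at $\vartheta$* if $\nabla f$ is $C_1k$-Lipschitz and

$$\langle x-\vartheta,\nabla f(x)\rangle\ge c_1|x-\vartheta|^2\quad\text{for all }x .$$

The absolute constants $c_1\le1\le C_1$ are supplied by the next two lemmas. Write $x=(s,z)$ and $\vartheta=(\zeta,a)$, where $s,\zeta$ are scalars and $|\zeta|\le1$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$.

Both lemmas hide $\zeta$: the first for most values of $a$, the second on average over $a$.

*Lemma 3:* There are absolute constants $c_0,\gamma\in(0,1)$ with the following property. For $k\ge1$, let

$$q_a(x)=\tfrac12(|s|-1)_+^2+\tfrac k2|z|^2-l(z),\qquad l(z)=c_0\chi(k|z|^2)\langle z,a\rangle .$$

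For every $\vartheta$ there is a $k$-profile $f$ at $\vartheta$ with $|f-q_a|\le Ck(1+|a|^2)$ everywhere. Moreover, $f(x)=q_a(x)$ whenever

$$\tfrac12\le|a|\le2\quad\text{and}\quad\langle z,a\rangle\le\gamma|z|/\sqrt k . \tag{8}$$

*Proof:* We have $|l|\le c_0|a|\min\{|z|,2/\sqrt k\}$ and $|\nabla l|\le Cc_0|a|$. The operator norm of $\nabla^2l$ is at most $Cc_0|a|\sqrt k$. Take $c_0$ small and $\gamma=c_0/10$.

If $\frac12\le|a|\le2$, put $q=q_a$ and $t=\gamma$. Otherwise put $q=q_0$ and $t=1+|a|^2$. Let $\pi(x)=-t+4k|x-\vartheta|^2$, and let $f$ be the convex envelope of $\min\{q,\pi\}$.

The function $q$ is convex with a $2k$-Lipschitz gradient. So the conjugate $f^*=\max\{q^*,\pi^*\}$ is $1/(8k)$-strongly convex, and $\nabla f$ is $8k$-Lipschitz.

In both cases $q\ge\frac12(|s|-1)_+^2+\frac14|z|^2-4c_0^2$. For small $c_0$ this gives $\min\{q,\pi\}\ge-t+c_1|x-\vartheta|^2$. The same bound holds for $f$, and $f(\vartheta)=-t$. By convexity, $f$ is a $k$-profile.

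Expanding $q$ at $\vartheta$ gives $q\le\pi+Ck(1+|a|^2)$. Hence $q-Ck(1+|a|^2)\le f\le q$. Together with $|q_a-q_0|\le2|a|$, this proves the uniform bound.

Assume (8). It suffices to show that the tangent plane of $q$ at $x$ lies below $\pi$, that is,

$$q(x)+\langle\nabla q(x),\vartheta-x\rangle+\frac{|\nabla q(x)|^2}{16k}\le-\gamma .$$

The terms involving $s$ have a nonpositive sum. Since $k\langle z,a\rangle\le k|z|^2/8+2\gamma^2$, the remaining terms are at most

$$-\tfrac k4|z|^2+2\gamma^2+\tfrac18|\nabla l|^2-l-\langle\nabla l,a-z\rangle .$$

For $k|z|^2\le1$, this is at most $2\gamma^2-c_0(1-c_0/8)|a|^2\le-\gamma$. For $k|z|^2>1$, it is at most $-\frac14+2\gamma^2+Cc_0\le-\gamma$. ∎

*Lemma 4:* In the plane, let $|a|\le\sqrt2$, $U(x)=C_2(|x|-2)_+^2$ and

$$B_\vartheta(x)=\chi(|x|^2/9)\Big[37(z-a)^2+(s-\zeta)^2\big(1+z^2-(z-a)^2\big)\Big].$$

For a large absolute constant $C_2$, the function $U+\omega B_\vartheta$ is a 1-profile at $\vartheta$ for every $\omega\in[2/3,2]$. If $a$ is random with $Ea=0$ and $Ea^2=1$, then

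$$EB_\vartheta=\bar B:=37\chi(|x|^2/9)(1+z^2),$$

which does not depend on $\zeta$.

*Proof:* The last claim follows from $E(z-a)^2=1+z^2$. The function $B_\vartheta$ and its first two derivatives are bounded by absolute constants, and $\nabla U$ is Lipschitz.

Put $S=s-\zeta$ and $T=z-a$. For $|x|\le3$ we have $|S|\le4$, and $a^2+3aT\ge-9T^2/4$ gives

$$\langle x-\vartheta,\nabla B_\vartheta\rangle=74T^2+2S^2(1+a^2+3aT)\ge2(S^2+T^2).$$

Since $|\vartheta|<2$, we have $\langle x-\vartheta,\nabla U\rangle\ge2C_2(|x|-2)_+^2$ everywhere. For $|x|\ge3$ this is at least $\frac2{25}C_2|x-\vartheta|^2$, while $|\langle x-\vartheta,\nabla B_\vartheta\rangle|\le C|x-\vartheta|^2$. Choose $C_2$ large. ∎

*Proof of Theorem 3:*

*Step 1: The environment.* Take $k=\min\{\kappa,d/\ell\}/C_0\ge1$ in case (a), and $k=1$ otherwise. Let $\varepsilon=R(c_2K)$, where the small absolute constant $c_2$ is chosen after $C_0$. Put

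$$A=\frac{\mu\varepsilon^2}{c_1},\qquad w=\varepsilon\sqrt{\frac{C_1k}{c_1\kappa}},\qquad n_0=\Big\lceil\frac{2w}\delta\Big\rceil,\qquad N=\Big\lceil\frac\varepsilon\delta\Big\rceil .$$

For $C_0\ge C_1/c_1$ we have $w\le\varepsilon$. For small $\delta$,

$$n_0\le2N,\qquad N\le\sqrt\kappa\,n_0,\qquad n_0A^2/\sigma^2\le Cc_2K\sqrt{k/\kappa}. \tag{9}$$

In cases (a) and (b), let $d'=d-1$, and let the *nodes* $G_0,G_1,\ldots$ be independent $\mathcal N(0,I_{d'}/d')$ vectors. In case (c), the nodes are independent uniform signs. There we work in the first two coordinates and add $\mu/2$ times the squared norm of the others to the function.

For $jn_0<n\le(j+1)n_0$, put $\lambda'=n/n_0-j$. Put $\lambda=1-\lambda'$ if $j\ge1$, and $\lambda=0$ if $j=0$. With an independent uniform sign $\pm$, define for $1\le n\le N$

$$r_n=\sqrt{\lambda^2+\lambda'^2},\qquad\bar a_n=\frac{\lambda G_j+\lambda'G_{j+1}}{r_n},\qquad\theta_n=\Big(\pm\frac{\varepsilon n}{2N},\ wr_n\bar a_n\Big).$$

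Starting from $\theta_0=0$, the mean-square drift is at most $\delta^2/4+2w^2/n_0^2\le\delta^2$. The number $\zeta_n=\pm n/(2Nr_n)$ lies in $[-1,1]$, because $r_n=n/n_0$ for $j=0$ and $r_n\ge1/\sqrt2$ afterwards.

Let $m_n$ be a function of the data of earlier rounds, specified below. Let $f$ be a $k$-profile at $(\zeta_n,a)$, where $a=\bar a_n-m_n$. Write $x=(x^1,x')$ and set

$$F_n(x)=Ar_n^2\,f\Big(\frac{x^1}{\varepsilon r_n},\ \frac{x'}{wr_n}-m_n\Big). \tag{10}$$

Assumptions 4 and 6 hold because $c_1A/\varepsilon^2=\mu$ and $C_1kA/w^2=M$.

Let $f_n^\pm$ be $F_n$ plus independent $\mathcal N(0,a_3/2)$ constants, and let $v_n^\pm$ be independent $\mathcal N(0,c_v^2/2)$ variables. Then all the assumptions hold. Each observation is a value of $F_n$ plus independent Gaussian noise of variance $\nu^2\ge\sigma^2/4$.

After round $N$, retrace the path to $0$ with $F_n=\frac\mu2|x-\theta_n|^2$. Repeat this cycle forever with fresh nodes and signs. The data of earlier cycles can be treated as part of the algorithm's randomization, on which we condition.

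Let $\mathsf P^\pm$ be the laws of the data in the first $N$ rounds of a cycle. We shall find a law $\mathsf Q$ whose Kullback–Leibler divergence from or to each of them is at most $1/8$. By Pinsker's inequality, $\mathsf P^+$ and $\mathsf P^-$ are then within total variation $1/2$. So any guess of the sign is wrong with probability at least $1/4$. This gives $E|\widehat\theta_N-\theta_N|^2\ge\varepsilon^2/16$ in every cycle, and hence $L\ge\varepsilon/4$.

*Step 2: Cases (a) and (b).* Use the profiles of Lemma 3. Define $\mathsf Q$ by replacing $f$ with $q_a$ in (10). This law does not depend on the sign. In case (b), take $m_n=0$, so that the environment is oblivious. In case (a), define $m_n$ recursively as the $\mathsf Q$-conditional mean of $\bar a_n$ given the earlier rounds. The same function of the data is used under $\mathsf P^\pm$.

Under $\mathsf Q$, each observation is affine in the standard Gaussian vector $\sqrt{d'}(G_0,G_1,\ldots)$. Its coefficient vector is known before the observation and has norm at most $2A/\sqrt{kd'}$. The posterior is therefore Gaussian with covariance $(I+\Pi)^{-1}\succeq I-\Pi$. Here $\Pi$ is the sum of the outer products of the coefficient vectors, divided by $\nu^2$.

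At most $6n_0$ observations involve $G_j$ or $G_{j+1}$. By (9), for small $c_2$ the corresponding block of $\Pi$ has trace at most $\gamma^2d'/8$. Hence, before every observation, the posterior covariance $\Sigma$ of $\sqrt{d'}\,a$ satisfies

$$\Sigma\preceq I,\qquad\operatorname{tr}\Sigma\ge(1-\gamma^2/8)d'. \tag{11}$$

We claim that, at each observation, (8) fails with $\mathsf Q$-probability at most $Ce^{-cd/k}$.

In case (a), $a$ is a centered Gaussian vector given the earlier rounds, and (11) applies. In case (b), $a\sim\mathcal N(0,I/d')$. In both cases Gaussian concentration gives $\frac12\le|a|\le2$ except with probability $Ce^{-cd}$, and $E|a|^8\le C$.

Write $a=a'+a''$, where $a'$ is the posterior mean just before the observation. The scaled measurement point $z$ is known at that moment. By (11),

$$\mathsf Q\big\{\langle z,a''\rangle>\gamma|z|/(2\sqrt k)\big\}\le e^{-\gamma^2d'/(8k)} .$$

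It remains to bound $\mathsf Q\{|a'|>\gamma/(2\sqrt k)\}$.

In case (a), $a'=0$ at the first observation of a round. At the second, given the earlier rounds, $a'$ is a centered Gaussian vector whose covariance has rank at most one and is at most $I/d'$. The probability is thus at most $2e^{-\gamma^2d'/(8k)}$.

In case (b), the conditional Jensen inequality and (11) give, for $0<t\le1/4$,

$$Ee^{td'|a'|^2}\le e^{-t(1-\gamma^2/8)d'}(1-2t)^{-d'/2}\le e^{d'(t\gamma^2/8+2t^2)} .$$

Markov's inequality with $t=\gamma^2/32$ completes the proof of the claim.

Apply the chain rule to the joint laws of the nodes and the data. Lemma 3, the Cauchy–Schwarz inequality and (9) give

$$\mathrm{KL}(\mathsf Q\,\|\,\mathsf P^\pm)\le\frac{CNA^2k^2}{\sigma^2}e^{-cd/k}\le C\sqrt\kappa\,k^3d^2e^{-cd/k}\le C\kappa^6e^{-cd/(2k)} .$$

Since $d/k\ge C_0\ell$, this is at most $1/8$ for large $C_0$.

*Step 3: Case (c).* Take $m_n=0$. Let $J=(G_j,G_{j+1})\in\{-1,1\}^2$ be the current pair of nodes. Recursively, let $\pi_n$ be its posterior distribution given the sign and the earlier rounds. Let $\tilde\pi_n$ be $\pi_n$ with its values clipped to $[1/8,3/8]$. Use the profile of Lemma 4 with

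$$\omega=\frac1{4\tilde\pi_n(J)} .$$

If no value is clipped, the posterior mean of $\omega B_\vartheta$ equals the uniform mean of $B_\vartheta$ over the four pairs, which is $\bar B$. Define $\mathsf Q$ by taking $f=U+\bar B$ in (10). It does not depend on the sign.

Let $\nu e_J(x)$ be the difference between the mean response for the pair $J$ and the mean response under $\mathsf Q$. Then $|e_J|\le b:=CA/\sigma$, and $b\to0$ as $\delta\to0$. Given the past, the likelihood ratio of one round is

$$\Lambda=\sum_J\pi_n(J)\exp\sum_{i\in\{-,+\}}\Big(e_J(x_n^i)\xi^i-\tfrac12e_J(x_n^i)^2\Big),$$

where the standardized residuals $\xi^-,\xi^+$ are independent standard normal variables under $\mathsf Q$.

For $b\le1$, we always have $|\Lambda-1|\le Cb\,e^{C(|\xi^-|+|\xi^+|)}$. Without clipping, $\sum_J\pi_n(J)e_J$ vanishes identically, so Taylor's formula replaces $b$ by $b^2$ in this bound. This remains true when $x_n^+$ depends on $y_n^-$. The divergence of the round is at most $E_{\mathsf Q}(\Lambda-1)^2$. It is thus at most $Cb^4$ without clipping, and at most $Cb^2$ in general.

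Clipping requires the posterior mean of $G_j$, $G_{j+1}$ or $G_jG_{j+1}$ to exceed $1/6$ in absolute value. Under $\mathsf P^\pm$, each of these means is a martingale. It starts at zero and has moved in at most $2n_0$ rounds.

In one round, the corresponding log-odds change by at most $Cb(1+|\xi^-|+|\xi^+|)$, and hence so does the mean. Under $\mathsf P^\pm$, each $\xi^i$ differs by at most $b$ from a fresh standard normal variable. The increments are therefore conditionally sub-Gaussian with scale $Cb$. By Azuma's inequality, clipping in a given round has probability at most $6e^{-c/(n_0b^2)}$.

By (9), $n_0b^2\le Cc_2/\ell$, and $Nb^2\le\sqrt\kappa$ for small $c_2$. The chain rule now gives

$$\mathrm{KL}(\mathsf P^\pm\,\|\,\mathsf Q)\le C\sqrt\kappa\,\big(b^2+e^{-c\ell/c_2}\big)\le\tfrac18$$

for small $c_2$ and sufficiently small $\delta$. ∎
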